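# A Short Proof of the AC-SGD Convergence Bounds for Communication-Efficient Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Yan, Li, Huang, Lan and Song on Adaptively-Compressed SGD (AC-SGD) bounds the convergence error from above and below for strongly convex objectives and an arbitrary allocation of bits. We give a short, self-contained proof with the same constants. The key observation is that the optimal compressor parameters never have to be computed. With $\frac12\log_2 d$ quantization bits, two terms of the variance bound cancel, and the remaining term is exactly the constant in the theorem. One orthogonality argument then handles sampling, sparsification, quantization and aggregation together, and one exact recursion gives both bounds. We also state the conventions that the original theorem leaves implicit and explain why they are needed.**

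***Index Terms*—Distributed Learning, Gradient Compression, Quantization, Sparsification, Convergence Analysis**

## I. Introduction

In distributed stochastic gradient descent (SGD), uploading gradients often costs more than computing them. Clients can save bits by sending fewer coordinates (sparsification) or coarser values (quantization). Both operations add noise, and a convergence theorem should say how much accuracy a given number of bits buys.

Yan et al. [1, Theorem 1] answer this question for a compressor that combines the two operations and may use a different budget for every client and iteration. In dimension $d$, their bounds charge a relative variance of $3d\log_2 d/(2c)$ to a message of $c$ bits. The AC-SGD allocation rule is obtained by minimizing the upper bound.

Their route to this constant is computational. They solve for the optimal parameters, substitute them into the variance bound, approximate, and remove a remainder with a logarithmic inequality. We observe that the constant is the value of the variance bound at one feasible point, so it bounds the minimum automatically.

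The contributions of this note are as follows:

- We replace the analysis of the optimal parameters by a one-line comparison, Eq. (8), which also explains the factor $3/2$.
- We bound the aggregated noise in one step, with no separate lemmas for the quantizer, the composition or the average. The budgets may depend on the current gradients.
- We derive the upper and lower bounds from a single identity, Eq. (11).

The complete proof is in Appendices A and B. It uses no result of [1] and no external convergence theorem.

## II. Related Work

**Adaptive Compression.** The closest work is [1], which contains the only earlier proof of the theorem that we know. Its precursor [2] gives an upper bound for quantization alone, where the trade-off between sparsity and precision does not arise.

**Unbiased Compressors.** The elementary variance estimates that we reprove are standard: see [3], [4] for stochastic rounding and [5] for random sparsification. Compositions of compressors are analyzed in [6], [7]. The composition rule of [7] rests on the same conditioning argument as our orthogonal decomposition, but it does not say how to divide a budget between the two operations. Our comparison point has $\sqrt d/2$ quantization levels, which is the scale of the dense regime of QSGD [3].

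**Descent Analysis.** Combining a quadratic bound on the objective with a bound on the gradient norm is due to Polyak [8]. See [9], [10] for stochastic versions. Friedlander and Schmidt [11] obtain both gradient inequalities used here by minimizing quadratic bounds, and we follow them. Appendix B is this classical argument, arranged to run in both directions at once.

Table I compares the two proofs. The main saving is in the first row.

TABLE I
COMPARISON OF THE TWO PROOFS.

| Task | Yan et al. [1] | This note |
|---|---|---|
| Constant $\frac32 d\log_2 d$ | Differentiate, solve, substitute, approximate, apply a logarithmic inequality (App. B) | Evaluate at one feasible point |
| Aggregated noise | Quantizer moments and composition (App. A), then aggregation (Lemma 2) | One orthogonal sum |
| Upper and lower bounds | Two parallel derivations (App. D) | One identity |

## III. System Framework and Problem Formulation

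### A. Distributed SGD

A server and $W$ clients minimize $F:\mathbb R^d\to\mathbb R$, where $d\ge2$, starting from a fixed point $\mathbf x_0$. At iteration $t$, client $i$ draws a stochastic gradient $\mathbf g_t^{(i)}$ and uploads a compressed version $\hat{\mathbf g}_t^{(i)}$. With learning rate $\eta>0$, the server sets

$$
\mathbf x_{t+1}=\mathbf x_t-\eta\hat{\mathbf g}_t,\qquad \hat{\mathbf g}_t=\frac1W\sum_{i=1}^W\hat{\mathbf g}_t^{(i)}. \tag{1}
$$

The assumptions are those of [1].

**Assumption 1** (Stochastic Gradients)**.** *Given the history before iteration $t$, the vectors $\mathbf g_t^{(i)}$ are independent, have mean $\nabla F(\mathbf x_t)$, and have mean squared deviation at most $\sigma^2$.*

**Assumption 2** (Smoothness)**.** *$\nabla F$ is $L$-Lipschitz.*

**Assumption 3** (Strong Convexity)**.** *$F-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.*

### B. SQ Compressor

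The sparsification-quantization (SQ) compressor with parameters $(k,b)$ acts on $\mathbf g$ in two stages. Every client uses fresh, independent randomness in each stage.

1. Keep a uniformly random set of $k$ coordinates, multiply them by $d/k$, and set the others to zero. Call the result $\mathbf v$.
2. Round each coordinate of $\mathbf v$ at random to one of the two adjacent integer multiples of $2^{1-b}\|\mathbf v\|$, preserving its mean. Zeros remain zero. The result is $\hat{\mathbf g}$.

Of a budget of $c$ bits, $B$ are reserved for $\|\mathbf v\|$, which is treated as exact. This leaves $m=c-B\ge1$ bits for indices and values. In [1, Eq. (13)], the parameters $(k^*,b^*)$ are defined as the solution, over the reals, of

$$
\min_{k>0,\;b}\ \ h(k,b):=\frac dk-1+\frac d{4^b}\qquad\text{s.t.}\quad k(b+\log_2d)=m. \tag{2}
$$

We allow any integer $k$ with $k^*\le k\le d$ and any $b\ge b^*$. This covers the optimal parameters and their upward roundings. Section V-B treats the case $k^*>d$.

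The budget $c_t^{(i)}$ of client $i$ at iteration $t$ may depend on the history and on the current gradients. We write $m_t^{(i)}=c_t^{(i)}-B$.

## IV. Performance Analysis

Let $\mathbf x^*$ minimize $F$. Denote the convergence error and the gradient noise by

$$
\Delta_t=\mathbb E[F(\mathbf x_t)-F(\mathbf x^*)],\qquad V_t=\mathbb E\|\hat{\mathbf g}_t-\nabla F(\mathbf x_t)\|^2,
$$

and put

$$
N_t=\frac{\sigma^2}{W}+\frac{3d\log_2d}{2W^2}\sum_{i=1}^W\mathbb E\frac{\|\mathbf g_t^{(i)}\|^2}{m_t^{(i)}}. \tag{3}
$$

**Lemma 1** (Noise of the Aggregated Gradient)**.** *Under Assumption 1, $\mathbb E[\hat{\mathbf g}_t\mid\mathbf x_t]=\nabla F(\mathbf x_t)$ and $V_t\le N_t$.*

The proof is in Appendix A. The theorem of [1] is stated under the standing *worst-case noise* hypothesis that this bound is attained [1, Eq. (20)]. Only the lower bound needs that hypothesis.

**Theorem 1** (Convergence Error for Strongly Convex Objectives [1])**.** *Let Assumptions 1–3 hold, and set $\alpha=1-2\mu\eta+L\mu\eta^2$ and $\beta=1-2L\eta+L\mu\eta^2$.*

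*(a) If $\eta\le2/L$, then*

$$
\Delta_T\le\alpha^T\Delta_0+\frac{L\eta^2\sigma^2(1-\alpha^T)}{2W(1-\alpha)}+\frac{3L\eta^2d\log_2d}{4W^2}\sum_{t=0}^{T-1}\alpha^{T-1-t}\sum_{i=1}^W\mathbb E\frac{\|\mathbf g_t^{(i)}\|^2}{m_t^{(i)}}. \tag{4}
$$

*(b) If $\eta\le2/\mu$, $\beta\ge0$, and $V_t=N_t$ for all $t<T$, then*

$$
\Delta_T\ge\beta^T\Delta_0+\frac{\mu\eta^2\sigma^2(1-\beta^T)}{2W(1-\beta)}+\frac{3\mu\eta^2d\log_2d}{4W^2}\sum_{t=0}^{T-1}\beta^{T-1-t}\sum_{i=1}^W\mathbb E\frac{\|\mathbf g_t^{(i)}\|^2}{m_t^{(i)}}. \tag{5}
$$

*Here $0^0=1$, and $(1-a^T)/(1-a)$ means $T$ when $a=1$.*

The proof is in Appendix B. All the learning-rate conditions hold when $\eta\le1/(2L)$. For an isotropic quadratic we have $\mu=L$, so the two bounds coincide and are attained under worst-case noise.

**Remark 1.** *Eqs. (4) and (5) are Eqs. (21) and (22) of [1], with three conventions made explicit.*

- **Expectations.** *The ratios on the right are random, so they appear under an expectation.*
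- **Learning rate.** *Our conditions are the sign conditions that [1, App. D] uses tacitly when it multiplies and iterates inequalities. They cannot be omitted (Section V-A).*
- **Header bits.** *The printed bounds have $c$ in place of $m$ because [1, App. B] approximates $c-B$ by $c$. Neglecting the header ($B=0$) gives the printed formulas. So does assuming [1, Eq. (20)] literally, for any $B$, since Appendix B uses only unbiasedness and the value of $V_t$. Section V-B shows that some such convention is necessary.*

## V. Discussions

### A. The Learning Rate

The conditions on $\eta$ are needed even in the noiseless limit $W\to\infty$. There the theorem asserts $\beta^T\Delta_0\le\Delta_T\le\alpha^T\Delta_0$ for exact gradient descent. Take a quadratic with eigenvalues $\mu<L$, and let $\mathbf x_0-\mathbf x^*$ be an eigenvector with eigenvalue $\lambda$. Then $\Delta_T=(1-\lambda\eta)^{2T}\Delta_0$.

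- If $\eta>2/L$, the upper bound fails for $\lambda=L$ and $T=1$.
- If $\eta>2/\mu$, the lower bound fails for $\lambda=\mu$ and $T=1$.
- If $\eta=1/L$, then $\beta<0$, and the lower bound fails for $\lambda=L$ and $T=2$.

### B. Exact Bit Accounting

Nothing in this subsection is needed for Theorem 1. On the constraint in (2), $h$ is a convex function of $b$, and differentiation gives $4^{b^*}=2m\ln2$.

**Large budgets.** If $k^*>d$, use $k=d$ and $b\ge b^*$. Then $h\le d/(2m\ln2)\le3d\log_2d/(2m)$. This is the only property of the parameters that the proof uses, so Theorem 1 still holds.

**The header.** For the parameters (2), one cannot in general replace $m$ by $c$ in (4). Take $d=4$ and $B=32$. By continuity, some $m\in(3,4)$ gives $k^*=1$. Let $F(\mathbf x)=\frac12\|\mathbf x\|^2$, $\mathbf x_0\ne\mathbf 0$, $\sigma=0$ and $W=T=\eta=k=1$. Sparsification alone gives $\Delta_1\ge3\Delta_0$, whereas the bound with $c$ would give $\Delta_1\le12\Delta_0/c<\Delta_0$.

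However, once the budget is moderately large, rounding our comparison point gives an integer-parameter compressor that satisfies the printed upper bound with the header counted.

**Corollary 1** (Integer Parameters)**.** *Let $B\ge17$. For each integer budget $c$, use*

$$
b=\left\lceil\tfrac12\log_2d\right\rceil,\qquad k=\left\lceil\frac{2c}{3\log_2d}\right\rceil, \tag{6}
$$

*and suppose that*

$$
B+\tfrac32\log_2d\le k\le d. \tag{7}
$$

*Then each message, including its header, fits in $c$ bits, and Theorem 1(a) holds with $c_t^{(i)}$ in place of $m_t^{(i)}$.*

The proof is in Appendix C.

## VI. Conclusion

The convergence theorem of AC-SGD follows from one feasible point, one orthogonal sum and one recursion. Its constant has a direct meaning. At the comparison point, a retained coordinate costs $\log_2d$ bits for its index and $\frac12\log_2d$ bits for its value, and the relative variance is at most $d$ divided by the number of retained coordinates.

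## Appendix

### A. Proof of Lemma 1

The pair $b_0=\frac12\log_2d$, $k_0=2m/(3\log_2d)$ is feasible for the real program (2), and $d/4^{b_0}=1$. Since $h$ decreases in both arguments,

$$
\boxed{\,h(k,b)\le h(k^*,b^*)\le h(k_0,b_0)=\frac d{k_0}=\frac{3d\log_2d}{2m}\,} \tag{8}
$$

Now condition on the history, drop the index $t$, and write

$$
W\big(\hat{\mathbf g}-\nabla F(\mathbf x)\big)=\sum_{i=1}^W\Big[\big(\mathbf g^{(i)}-\nabla F(\mathbf x)\big)+\big(\mathbf v^{(i)}-\mathbf g^{(i)}\big)+\big(\hat{\mathbf g}^{(i)}-\mathbf v^{(i)}\big)\Big]. \tag{9}
$$

Reveal, one at a time, the $W$ gradients (which fix the budgets), then the $W$ coordinate sets, then the $W$ roundings. Each of the $3W$ errors in (9) has mean zero given everything revealed before it. Hence $\hat{\mathbf g}$ is unbiased, the errors are orthogonal in $L^2$, and their mean squares add. For one client, the contributions are as follows.

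- *Sampling* contributes at most $\sigma^2$.
- *Sparsification.* Each coordinate survives with probability $k/d$. Given the gradients, we therefore have $\mathbb E\|\mathbf v\|^2=\frac dk\|\mathbf g\|^2$, and the contribution is $(\frac dk-1)\|\mathbf g\|^2$.
- *Rounding.* A random variable in an interval of length $\ell$ has variance at most $\ell^2/4$. At most $k$ coordinates are rounded, each with $\ell=2^{1-b}\|\mathbf v\|$. Given the gradients, the contribution is at most $k4^{-b}\,\mathbb E\|\mathbf v\|^2=d4^{-b}\|\mathbf g\|^2$.

Each client thus contributes at most $\sigma^2+\mathbb E[h(k,b)\|\mathbf g\|^2]$. Apply (8), sum over the clients, divide by $W^2$, and average over the history to get $V_t\le N_t$. ∎

### B. Proof of Theorem 1

Since $m_t^{(i)}\ge1$ and $\nabla F$ is Lipschitz, Lemma 1 and induction on $t$ show that all expectations below are finite.

By Assumptions 2 and 3, for $\tau\in[0,1]$ the quantity $\langle\nabla F(\mathbf x+\tau\mathbf z)-\nabla F(\mathbf x),\mathbf z\rangle$ lies between $\mu\tau\|\mathbf z\|^2$ and $L\tau\|\mathbf z\|^2$. Integrating over $\tau$ gives

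$$
\langle\nabla F(\mathbf x),\mathbf z\rangle+\frac\mu2\|\mathbf z\|^2\le F(\mathbf x+\mathbf z)-F(\mathbf x)\le\langle\nabla F(\mathbf x),\mathbf z\rangle+\frac L2\|\mathbf z\|^2. \tag{10}
$$

Let $G_t=\mathbb E\|\nabla F(\mathbf x_t)\|^2$. We use (10) twice at $\mathbf x=\mathbf x_t$, taking expectations each time.

- Minimizing all three members over $\mathbf z$ gives $G_t/(2L)\le\Delta_t\le G_t/(2\mu)$. Thus $G_t=2p_t\Delta_t$ for some number $p_t\in[\mu,L]$.
- Setting $\mathbf z=-\eta\hat{\mathbf g}_t$ and using unbiasedness gives $\Delta_{t+1}-\Delta_t=-\eta G_t+\frac12q_t\eta^2(G_t+V_t)$ for some number $q_t\in[\mu,L]$.

Together these yield

$$
\boxed{\,\Delta_{t+1}=\big[1-\eta p_t(2-\eta q_t)\big]\Delta_t+\frac{q_t\eta^2}{2}V_t\,} \tag{11}
$$

The bracket is at most $1-\eta\mu(2-\eta L)=\alpha$ when $\eta\le2/L$. It is at least $1-\eta L(2-\eta\mu)=\beta$ when $\eta\le2/\mu$. Since $\Delta_t\ge0$, cases (a) and (b) give, respectively,

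$$
\Delta_{t+1}\le\alpha\Delta_t+\frac{L\eta^2}2N_t,\qquad\Delta_{t+1}\ge\beta\Delta_t+\frac{\mu\eta^2}2N_t.
$$

Both inequalities can be iterated, because $\alpha\ge(1-\mu\eta)^2\ge0$ always and $\beta\ge0$ in case (b). Iterating and inserting (3) gives (4) and (5). ∎

### C. Proof of Corollary 1

By (6), $4^b\ge d$, so $h(k,b)\le d/k\le3d\log_2d/(2c)$. With this in place of (8), Appendices A and B give the stated bound.

To count messages, encode the indices as an unordered set, a standard device (see, e.g., [12, App. A]). Given the norm, each retained coordinate takes one of $2^b+1\le3\sqrt d$ values. Also $\binom dk\le(ed/k)^k$, and (7) gives $k\ge17>6e$. The number of messages is therefore at most

$$
2^B\binom dk(3\sqrt d)^k\le2^B\Big(\frac{3e}k\Big)^kd^{3k/2}\le2^{B-k}\cdot2^c\,d^{3/2}\le2^c.
$$

The second inequality uses $k\le2c/(3\log_2d)+1$, and the last uses (7). ∎
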